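\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\sleq}{\sqsubseteq}

\title{A Short Classification of Restricted Information Orders\\ Defined by Affine Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of a corrected form of van de Wetering's classification of restricted information orders on the simplex $\Delta^n$. His parametrised family consists exactly of those orders that are defined on sorted distributions by $n-1$ ratios of affine functions, and in which the uniform distributions on $n,n-1,\ldots,1$ outcomes form a chain. With any number of affine ratios and no chain condition, the orders are directed complete, share a strictly monotone map, and generate a complete lattice. A correction is needed: for arbitrary feature maps the classification is false for every $n\geq3$, and the shared map is not Scott-continuous. We also classify the orders defined by $n-1$ affine ratios without the chain condition.
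\end{abstract}

\section{Introduction}
When words are modelled by probability distributions over contexts, it is natural to model entailment by a partial order that says which of two distributions is more informative. The basic example is the Bayesian order of Coecke and Martin \cite{CM}. Bankova, Coecke, Lewis and Marsden \cite{BCLM} studied a graded relation on density operators with the same application in mind.

Van de Wetering \cite{W} isolated a class of such orders, the restricted information orders, and introduced a family $\sleq_A$ of them that generalises the Bayesian order. His Theorem 1 makes three claims. First, every restricted information order of the form $x\sleq y\iff F(x)\leq F(y)$, with $F:\Delta^n\to\mathbb R^k$, is a join or meet of orders $\sleq_A$. Second, these orders have a certain map $\mu_-$ as a measurement and are directed complete. Third, they form a complete lattice.

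No proof is given in \cite{W}. The closest earlier work is the thesis \cite{T}, which treats the classification in Section 2.5 and Appendix A and discusses affine functions there. We could consult only other parts of the thesis. We therefore make no comparison with its exact hypotheses or its argument, and our counterexamples concern the statement in \cite{W}.

That statement cannot be proved as printed, because it is false. In this paper we prove a corrected version, Theorem \ref{main}. For the classification we assume that there are $n-1$ features, that they are ratios of affine functions, and that the uniform distributions of different sizes form a chain. The orders $\sleq_A$ have all three properties, and no joins or meets are needed in the conclusion. For the other claims we assume only that the features are affine ratios, and we prove strict monotonicity of $\mu_-$ without Scott-continuity. Section 5 shows that none of the three assumptions of the classification can be dropped, that Scott-continuity fails, and that directed completeness does not pass to joins.

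The proof rests on one observation. If $x\sleq y$ in an order defined by affine ratios, then $y$ can be pushed away from $x$ until it meets the boundary of the set of sorted distributions, and the axioms restrict where this can happen. This gives the monotonicity of $\mu_-$ at once. Near the uniform distribution it also determines the shape of the inequalities. There is no induction on $n$, and no outside result is needed beyond linear algebra and compactness.

\section{Background}
Fix $n\geq2$. Let $\Delta^n$ be the set of probability distributions on $n$ outcomes and let $\Lambda^n$ be the subset where $x_1\geq\cdots\geq x_n$. The images of $\Lambda^n$ under permutations are called \emph{sectors}. We write $r(x)\in\Lambda^n$ for the sorted version of $x$, $m(x)$ for its number of nonzero coordinates, and $u_k=(\frac1k,\ldots,\frac1k,0,\ldots,0)$. The next two definitions come from \cite{W}.

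\begin{definition}
An \emph{information order} is a permutation invariant partial order on $\Delta^n$ with the following properties. Its least element is $u_n$, its maximal elements are the point masses, and every element lies below a point mass. It allows \emph{mixing}: $x\sleq y$ implies $x\sleq(1-s)x+sy\sleq y$ for $s\in[0,1]$. It is \emph{restricted} if it satisfies the \emph{degeneracy condition}: $x\sleq y$ and $y_i=y_j\neq0$, with $i\neq j$, imply $x_i=x_j\neq0$.
\end{definition}

\begin{definition}
A map $\mu$ into $[0,\infty)$ is \emph{strictly monotone} if $x\sleq y$ and $x\neq y$ imply $\mu(x)>\mu(y)$. It is a \emph{measurement} if it is also Scott-continuous, that is, if it sends directed suprema to infima. We put $\mu_-(x)=2m(x)-3+x^-$, where $x^-$ is the smallest nonzero coordinate of $x$.
\end{definition}

A \emph{dcpo} is a partial order in which every directed set has a supremum. Since $0<x^-\leq1$, for $x,y\in\Lambda^n$ and $m=m(x)$ we have
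\begin{equation}\label{mu}
\mu_-(x)>\mu_-(y)\iff m(y)\leq m\ \text{ and }\ y_m<x_m .
\end{equation}

It is convenient to forget the normalisation. Put
\[
e_k=ku_k,\qquad d_k(x)=x_k-x_{k+1}\quad(1\leq k\leq n,\ x_{n+1}=0).
\]
Then $x=\sum_k d_k(x)e_k$, and the cone $C$ spanned by $\Lambda^n$ is the orthant where all $d_k\geq0$. For nonzero $x\in C$, the number $m(x)$ is the largest $k$ with $d_k(x)>0$, and $m(0)=0$. We extend relations on $\Lambda^n$ to nonzero vectors of $C$ by rescaling. The degeneracy condition implies that each pair $x\sleq y$ in $C$ satisfies
\begin{equation}\tag{D}
d_i(y)=0\ \text{ and }\ i<m(y)\quad\Longrightarrow\quad d_i(x)=0 .
\end{equation}

\begin{definition}
A \emph{sector order} is a partial order on $\Lambda^n$ that allows mixing, has least element $u_n$ and greatest element $u_1$, and satisfies (D).
\end{definition}

The reduction to one sector is due to van de Wetering \cite[Lemma 2.4.5]{T}. We prove the form that we need.

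\begin{lemma}\label{sector}
A restricted information order compares only points of a common sector. It is determined by its restriction to $\Lambda^n$, which is a sector order. Conversely, a sector order in which $x\sleq y$ implies $m(y)\leq m(x)$ extends to a restricted information order.
\end{lemma}
\begin{proof}
Two points share a sector exactly when there are no $i,j$ with $x_i>x_j$ and $y_i<y_j$ (sort by $x+y$). If $x\sleq y$ and such $i,j$ existed, some mixture $z\sqsupseteq x$ would have $z_i=z_j>0$, against the degeneracy condition. By permutation invariance the order is thus determined on $\Lambda^n$. If $x\in\Lambda^n$ lies below the point mass at $i$, then $x_i=x_1$, and swapping $1$ and $i$ gives $x\sleq u_1$.

Conversely, put $x\sleq y$ when $x$ and $y$ share a sector and $r(x)\sleq r(y)$. The degeneracy condition follows from (D) and $m(y)\leq m(x)$. Hence
\begin{equation}\label{pattern}
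x\sleq y,\quad y_i\geq y_j,\quad y_i>0\qquad\Longrightarrow\qquad x_i\geq x_j,\quad x_i>0 .
\end{equation}
If $x\sleq y\sleq z$ and $z_i>z_j$, two applications of \eqref{pattern} give $x_i\geq x_j$. So $x$ and $z$ share a sector, and $x\sleq z$. The other axioms can be checked inside a single sector.
\end{proof}

\section{Comparisons by Affine Ratios}
\subsection{Ratio orders}
As in \cite{W}, we compare ratios in cross-multiplied form, so that denominators may vanish.

\begin{definition}
A \emph{ratio relation} on $\Lambda^n$ is given by a family, of any size, of pairs of affine functions $(p_j,q_j)$, through
\[
x\sleq y\iff \omega_j(x,y):=q_j(x)p_j(y)-q_j(y)p_j(x)\geq0\quad\text{for all }j .
\]
A \emph{ratio order} is a restricted information order whose restriction to $\Lambda^n$ is a ratio relation.
\end{definition}

Affine functions on $\Lambda^n$ extend to linear functions on $\mathbb R^n$, so each $\omega_j$ is an alternating bilinear form. It follows that a ratio relation is reflexive, closed, and allows mixing. We will also use the three-term Pl\"ucker identity, which is checked by expanding: for $\ell$ in the span of $p_j$ and $q_j$,
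\begin{equation}\label{three}
\ell(y)\,\omega_j(x,z)=\ell(x)\,\omega_j(y,z)+\ell(z)\,\omega_j(x,y).
\end{equation}

\subsection{Pushing a comparison to the boundary}
We subtract from $y$ as much of $x$ as possible. This is a familiar operation; for positive operators it gives the strength of entailment in \cite{BCLM}.

\begin{lemma}\label{push}
Let $\sleq$ be a ratio relation that satisfies \emph{(D)}. If $x\sleq y$, then
\[
y=tx+w\qquad\text{with}\quad t\geq0,\quad w\in C,\quad m(w)<m(x).
\]
In particular $m(y)\leq m(x)$, and $\mu_-$ is strictly monotone on $\Lambda^n$.
\end{lemma}
\begin{proof}
Take the largest $t$ with $w=y-tx\in C$. Then $d_i(w)=0<d_i(x)$ for some $i$. If $w\neq0$, then $x\sleq w$, because $\omega_j(x,w)=\omega_j(x,y)$. Condition (D) now forces $m(w)<i\leq m(x)$.

If $x\neq y$ lie in $\Lambda^n$, then $w\neq0$, and summing coordinates gives $t<1$. So $y_m=tx_m<x_m$ for $m=m(x)$, and \eqref{mu} applies.
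\end{proof}

\section{Restricted Information Orders}
The relation $\sleq_A$ of \cite{W} is defined on $\Lambda^n$ by
\begin{equation}\label{normal}
\omega_i(x,y)=g_i(x)d_i(y)-g_i(y)d_i(x)\geq0\qquad(1\leq i\leq n-1),
\end{equation}
where $g_i(x)=x_{i+1}+\sum_{j\geq i+2}A^i_jx_j$, and $g_1$ has an additional constant term $A^1_0$. The parameters are subject to
\[
1+\sum_{j=i+2}^kA^i_j>0\quad(2\leq i<k\leq n),\qquad
1+kA^1_0+\sum_{j=3}^kA^1_j>0\quad(2\leq k\leq n).
\]
These conditions say just that $g_i(e_k)>0$ for $k>i$, once $g_1$ is extended linearly.

Neither adding a multiple of $d_i$ to $g_i$ nor multiplying $g_i$ by a positive number affects the relation. So for real coefficients $c_{ik}$, let $\sleq_c$ be defined by \eqref{normal} with
\[
g_i=\sum_{k\neq i}c_{ik}d_k .
\]
Call $c$ \emph{triangular} if $c_{ik}=0$ for $k<i$ and $c_{ik}>0$ for $k>i$. The relations $\sleq_A$ are exactly the $\sleq_c$ with $c$ triangular. In one direction take $c_{ik}=g_i(e_k)$. In the other, scale so that $c_{i,i+1}=1$ and take $A^i_k=c_{ik}-c_{i,k-1}$ and $A^1_0=0$.

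Whenever all $c_{ik}\geq0$, substitution in \eqref{normal} gives
\begin{equation}\label{vertices}
u_i\sleq_c u_k\iff c_{ik}=0\qquad(i<n,\ k\neq i).
\end{equation}
We say that an order satisfies the \emph{chain condition} if $u_n\sleq u_{n-1}\sleq\cdots\sleq u_1$. It says that excluding an outcome from a uniform distribution is a gain of information, and it is automatic for $n\leq3$.

\begin{theorem}\label{main}
\textbf{Classification of Ratio Orders.}
\begin{enumerate}
\item[(a)] The ratio orders that are given by $n-1$ inequalities and satisfy the chain condition are exactly the orders $\sleq_A$.
\item[(b)] Every ratio order, with any number of inequalities, is a dcpo for which $\mu_-$ is strictly monotone.
\item[(c)] The restricted information orders for which $\mu_-$ is strictly monotone form a complete lattice $\mathcal L$ under inclusion. The orders generated from the $\sleq_A$ by joins and meets of nonempty families form a complete lattice $\mathcal L_0\subseteq\mathcal L$.
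\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $\sleq$ be a ratio order given by $\omega_1,\ldots,\omega_{n-1}$.

\emph{Step 1: the inequalities have the form \eqref{normal}.} The argument is a variant of the well-known fact that a nonnegative matrix with a nonnegative inverse is a rescaled permutation matrix.

Fix $j$, and let $x$ be an interior point of $C$. The $n-2$ equations $\omega_i(x,v)=0$, $i\neq j$, have a unit solution $v$ in the $(n-1)$-dimensional space $v_n=0$. Choose its sign so that $\omega_j(x,v)\geq0$. Then $x\sleq x+\varepsilon v$ for small $\varepsilon>0$, and Lemma \ref{push} gives $x+\varepsilon v=tx+w$ with $w\in C$ and $w_n=0$. The last coordinate shows that $t=1$, so $v\in C$.

Now let $x\to e_n$ and pass to a convergent subsequence of the vectors $v$. We obtain a nonzero $v\in C$ with $v_n=0$ and $\omega_i(e_n,v)=0$ for all $i\neq j$. Pick $k<n$ with $d_k(v)>0$. As $e_n$ is least, all the numbers $\omega_i(e_n,e_l)$ are nonnegative, and so
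\[
\omega_i(e_n,e_k)=0\quad(i\neq j),\qquad\omega_j(e_n,e_k)>0 .
\]
The inequality is strict because otherwise $e_k\sleq e_n$. Different $j$ therefore give different $k$. After renumbering and positive rescaling, $\omega_i(e_n,\cdot)=d_i$ for every $i$. Identity \eqref{three}, with $\ell=\omega_i(e_n,\cdot)$ and middle point $e_i$, now gives \eqref{normal} with $g_i=\omega_i(\cdot,e_i)$. So the order is some $\sleq_c$, with $c_{in}=1$.

\emph{Step 2: the signs.} Let $y\in C$ have $d_i(y)=0$ and $i<m(y)$, and put $x=e_n+\varepsilon e_i$. For small $\varepsilon>0$,
\[
\omega_j(x,y)=g_j(x)d_j(y)\geq0\quad(j\neq i),\qquad\omega_i(x,y)=-\varepsilon g_i(y).
\]
Since (D) forbids $x\sleq y$, we get $g_i(y)>0$. Taking $y=e_k$ gives $c_{ik}>0$ for $k>i$. Taking $y=e_k+\delta e_n$ with $\delta\downarrow0$ gives $c_{ik}\geq0$ for $k<i$. By \eqref{vertices}, the chain condition then makes $c$ triangular.

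\emph{Step 3: the converse.} Let $c$ be triangular. If $d_i(y)=0$ and $i<m(y)$, then $g_i(y)>0$, so $\omega_i(x,y)\geq0$ forces $d_i(x)=0$. Thus (D) holds, and Lemma \ref{push} gives antisymmetry. Substitution shows that $u_n$ is least and $u_1$ is greatest, and \eqref{vertices} gives the chain condition.

For transitivity, let $x\sleq_c y\sleq_c z$ and put $\ell=d_i+g_i$, which is nonnegative on $C$. If $\ell(y)>0$, then \eqref{three} gives $\omega_i(x,z)\geq0$. If $\ell(y)=0$, then $m(z)\leq m(y)<i$, so $\ell(z)=0$ and $\omega_i(x,z)=0$. Hence $\sleq_c$ is a sector order, and it extends to $\Delta^n$ by Lemma \ref{sector}.
\end{proof}

\begin{proof}[Proof of (b)]
Strict monotonicity follows from Lemmas \ref{sector} and \ref{push}. The order is closed in $\Delta^n\times\Delta^n$, being a finite union of closed sets, so a standard compactness argument applies (see \cite[Chapter VI]{G} and \cite[Section 1.3]{T}). For a directed set $S$, the closed sets $\{z\in\overline S:a\sleq z\}$, $a\in S$, have the finite intersection property. A common point $z$ is an upper bound of $S$. Any upper bound of $S$ also bounds $\overline S$, and so lies above $z$.
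\end{proof}

\begin{proof}[Proof of (c)]
On $\Lambda^n$, put $x\preceq y$ if $x=y$, or if $\mu_-(x)>\mu_-(y)$ and the pair satisfies (D). This is a partial order: $m$ does not increase along it, so (D) is preserved under composition. Its least and greatest elements are $u_n$ and $u_1$. For mixing, let $z$ lie strictly between distinct points $x\preceq y$, and put $m=m(x)$. Then $m(z)=m$ and $y_m<z_m<x_m$, and both $(x,z)$ and $(z,y)$ satisfy (D). So $x\preceq z\preceq y$ by \eqref{mu}.

Thus $\preceq$ is a sector order, and by Lemma \ref{sector} we may identify $\mathcal L$ with the set of sector orders contained in it. This set has a greatest element and is closed under nonempty intersections, so it is a complete lattice. Its nonempty joins are also joins among all restricted information orders, since any upper bound can be intersected with $\preceq$. It contains every $\sleq_A$ by (a) and (b). Finally, a nonempty subset of $\mathcal L$ that is closed under nonempty joins and meets is itself a complete lattice.
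\end{proof}

An intersection of ratio orders is a ratio order, so (b) also covers all meets of the $\sleq_A$.

\section{Limits of the Classification}
Nothing in this section is used in the proof of Theorem \ref{main}. We show here why that theorem has to differ from the statement in \cite{W}.

\subsection{Dropping the chain condition}
A few more lines give all ratio orders with $n-1$ inequalities.

\begin{theorem}\label{general}
The ratio orders given by $n-1$ inequalities are exactly the $\sleq_c$ with nonnegative coefficients such that $c_{ik}>0$ for $k>i$, $c_{i1}=0$ for $i>1$, and
\[
c_{ij}=c_{jk}=0\ \Longrightarrow\ c_{ik}=0\qquad(k<j<i).
\]
\end{theorem}
\begin{proof}
Steps 1 and 2 use the chain condition only in the last sentence of Step 2. By \eqref{vertices}, the last two conditions above hold because $u_1$ is greatest and the order is transitive.

For the converse, only the case $\ell(y)=0$ of transitivity in Step 3 needs a new argument. Let $Z_i=\{k\neq i:c_{ik}=0\}$. On $C$, the function $\ell=d_i+g_i$ vanishes exactly on the face spanned by the $e_k$ with $k\in Z_i$. Let $y$ lie in this face and let $y\sleq_c z$. Write $z=ty+w$ with $w\in C$ and $t$ maximal, so that $d_j(w)=0<d_j(y)$ for some $j\in Z_i$. Then
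\[
0\leq\omega_j(y,z)=-g_j(w)d_j(y),
\]
so $g_j(w)=0$. Hence $w$ lies in the face belonging to $Z_j\subseteq Z_i$, and $\ell(z)=0$ as required.
\end{proof}

\begin{example}\label{ex1}
For $n\geq4$, compare the $n-1$ features $(x_i-x_{i+1})/x_2$. This is $\sleq_c$ with $c_{i1}=0$ and all other coefficients equal to $1$, so it is a ratio order by Theorem \ref{general}. Here $u_3\not\sleq u_2$, by \eqref{vertices}. But $u_3\sleq u_2$ holds in every $\sleq_A$, and hence in every member of $\mathcal L_0$.
\end{example}

\subsection{Allowing other features}
For $n=3$ the orders $\sleq_A$ are the orders $\sleq^\gamma$, $\gamma>0$, with $g_1=d_2+\gamma d_3$ and $g_2=d_3$. They increase with $\gamma$. Indeed, if $x\sleq^\gamma y$ and $y=tx+w$ as in Lemma \ref{push}, the coefficient of $\gamma$ in $\omega_1(x,y)$ is $d_3(x)d_1(w)\geq0$. The orders comparable under inclusion with a fixed order are closed under joins and meets. So every member of $\mathcal L_0$ is comparable with every $\sleq^\gamma$.

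\begin{example}\label{ex2}
Let $n=3$ and $h=x_1-2x_2-x_3$, and compare the three features
\[
P=\frac h{x_2+x_3},\qquad Q=\frac h{x_2},\qquad R=\frac{x_2}{x_2+x_3}.
\]
The denominators vanish only at $u_1$. Since $P+1=d_1/(d_2+2d_3)$, the features $P$ and $R$ alone define $\sleq^2$. The comparison of $Q$ is transitive, with $u_3$ at the bottom and $u_1$ at the top. So the three features define a ratio order $\sleq$, which satisfies the chain condition. For the unnormalised points below we find
\[
(3,1,1)\sleq(5,2,1),\qquad(7,1,1)\not\sleq(12,2,1),
\]
because $h=0$ at both points of the first pair while $R$ increases, and $Q$ falls from $4$ to $7/2$ in the second. For $\sleq^{3/2}$ it is the other way round: $d_1/g_1$ falls from $4/3$ to $6/5$ in the first pair, and equals $4$ at both points of the second. Hence $\sleq$ is incomparable with $\sleq^{3/2}$ and is not in $\mathcal L_0$.

Away from $u_1$, the same order is defined by just two features, $R$ and $G=\max(P,Q)$. To see this, note that $P=QR$ and $\frac12\leq R\leq1$, so
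\[
P=\min(G,GR),\qquad Q=\min(G,G/R).
\]
Both expressions are nondecreasing in $G$ and in $R$.
\end{example}

So the classification fails if we allow one more affine ratio, and also if we allow one feature that is not an affine ratio. Both examples meet the literal hypothesis of \cite{W}.

\begin{proposition}
For every $n\geq3$ there is a restricted information order outside $\mathcal L_0$ that has the form $x\sleq y\iff F(x)\leq F(y)$ for a map $F:\Delta^n\to\mathbb R^k$.
\end{proposition}
\begin{proof}
Use Example \ref{ex2} for $n=3$ and Example \ref{ex1} for $n\geq4$. In both, the denominators are positive except at the greatest element $u_1$. Let $H$ be the vector of arctangents of the features, with all entries set to $\pi/2$ at $u_1$. Then $H$ represents the order on $\Lambda^n$.

For $i\neq j$, let $E_{ij}(x)$ be $0$ if $x_i\geq x_j$ and $x_i>0$, and $1$ otherwise. By \eqref{pattern}, $x\sleq y$ implies $E(x)\leq E(y)$. Conversely, $E(x)\leq E(y)$ implies that $x$ and $y$ share a sector. So $F=(H\circ r,E)$ represents the order on $\Delta^n$.
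\end{proof}

\subsection{Scott-continuity and joins}
In a ratio order, the chain $(1-s)u_n+su_1$, $0\leq s<1$, has supremum $u_1$, since the order is closed. On this chain $\mu_->2n-3\geq1$, while $\mu_-(u_1)=0$. So $\mu_-$ is not Scott-continuous. This is why we proved directed completeness by compactness and not from a measurement. Strict monotonicity alone gives the consequence wanted in \cite{W}, that no two orders in $\mathcal L$ rank a pair of distinct points in opposite ways.

Joins need not be dcpos. For $n=3$, consider the join of all the $\sleq^\gamma$, and the chain obtained by normalising $x^{(s)}=s(e_1+e_2)+e_3$ for $s>0$. For each $\beta>0$, the normalisation of $y^{(\beta)}=\beta e_1+e_2$ is an upper bound, because $x^{(s)}\sleq^\gamma y^{(\beta)}$ for large $\gamma$. A supremum $z$ would lie in $\Lambda^3$, by Lemma \ref{sector}. Letting $s\to\infty$ and $\beta\to0$ gives $\frac32\leq\mu_-(z)\leq3$, which forces $z=u_2$. But (D) forbids $x^{(s)}\sleq u_2$.

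\section{Conclusion and Further Research}
We have seen that the orders $\sleq_A$ are characterised by $n-1$ affine ratios and the chain condition, and that their common direction of information comes from pushing a comparison to the boundary of a sector. The latter argument works for any number of affine ratios.

We have not classified ratio orders with more than $n-1$ inequalities, and Example \ref{ex2} shows that new ones appear already for $n=3$. It would also be interesting to know whether Lemma \ref{push} has a useful counterpart for density operators, where a related order is studied in \cite{W2}.

\end{document}
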